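# Learning to Schedule and Control in Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a networked control system (NCS) whose plant and network are both unknown. A scheduler chooses among priced network actions, such as channels, power levels, or the loops to serve, while a controller steers the plant. We show that the margin of stability determines the *exponent* of the regret. Let $\kappa>2$ be the critical order up to which the optimal noise-free loop is stable in moments. For a single loop of any dimension, the worst-case expected regret of the best learning rule has exponent $\max\{1/2,\,4/(4+\kappa)\}$. Thus $\sqrt T$ regret can be impossible when $\kappa<4$. Our rule also has sublinear regret on networks with any number of loops, and $\tilde O(\sqrt T)$ regret on them when $\kappa>4$. Its only stability assumption is a necessary one.

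## I. Introduction

For an unknown linear quadratic system, regret of order $\sqrt T$ is attainable [1] and in general unavoidable [2], and conditions under which it drops to $\log T$ are known [3], [4]. Singh and Kumar [5] carried this question to NCS. For a scalar plant behind one Bernoulli channel, they gave an $\tilde O(\sqrt T)$ bound whose constant depends on a margin of stability. They assume that the controller of every candidate model stabilizes the true plant, and they ask for vector systems and lower bounds. They also stress that scheduler and controller ought to learn together, although their model leaves the scheduler nothing to decide.

The closest later work keeps the two tasks apart. Square-root bounds for Markov jump systems [6] take the mode process as exogenous and start from a stabilizing controller. Work on estimating [7], [8] or selecting [9] unknown channels takes the plant as known. Joint design has mostly been studied with known parameters [10].

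This paper treats the joint learning problem. The benchmark is the best causal scheduling and control policy, which is nonlinear in general and can leave the state heavy-tailed. Our margin of stability $\kappa$ measures these tails. For a single loop it is Kesten's exponent [11].

We show that a single loop admits regret $T^{\max\{1/2,\,4/(4+\kappa)\}+\varepsilon}$, and that this exponent cannot be improved. The same bound holds for any number of loops if $\kappa>4$ or if the plant is known. In the remaining cases regret is still sublinear. We also show that a plant which is stabilizable over its best channel can force exponential cost on every rule that does not know which channel is best.

The exponent has a simple explanation. Suppose a costlier channel may be more reliable by $\Delta$. It pays only when $|x|^2\gtrsim1/\Delta$, which happens in a fraction $\Delta^{\kappa/2}$ of the slots. Ignoring it loses $T\Delta^{\kappa/2}$, while testing it costs $\Delta^{-2}$. These balance at $T^{4/(4+\kappa)}$. For $\kappa<4$ this is below the rate $T^{2/\kappa}$ of bandits whose costs have $\kappa/2$ moments [12].

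Several tools are borrowed. These are optimism with doubling episodes [1], [5], [13], the use of Gaussian noise to compare nonlinear value functions across models [14], and falling back on a safe controller [3]. We also use the vanishing discount method [15] and switching through a finite list of models [16].

## II. System Model

The plant evolves as
$$x(t+1)=Ax(t)+Bu(t)+w(t),$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and the $w(t)$ are i.i.d. $\mathcal N(0,I)$. Any known nonsingular covariance reduces to this case.

In slot $t$ the scheduler sees $x(t)$, picks an action $a(t)\in\{1,\dots,d\}$, and pays a known price $\pi_{a(t)}\ge0$. The set $\ell(t)\subseteq\{1,\dots,m\}$ of inputs that get through is drawn from a law $p_{a(t)}$, using randomness independent of the past and of the noise. As in [5], the controller sees $\ell(t)$. It chooses $u(t)$ vanishing outside $\ell(t)$. For known $Q,R\succ0$, the cost is
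$$c(t):=x(t)^\top Qx(t)+u(t)^\top Ru(t)+\pi_{a(t)}.$$

Block-diagonal $(A,B)$ describe several loops sharing a network. In a *single loop*, either all inputs get through or none do. We then write $\ell(t)\in\{0,1\}$ and let $p_a$ be the delivery probability. This case covers channel selection, power control and event-triggered control. The model of [5] has $n=m=d=1$.

The parameter $\theta=(A,B,p_1,\dots,p_d)$ lies in a known compact set $\Theta$. For each $\theta\in\Theta$, every input gets through with positive probability under some action. A *rule* is a causal, possibly randomized, choice of $a(t)$ and $u(t)$. Let $J_\theta$ be the infimum over rules of $\limsup_T T^{-1}\mathbb E_\theta\sum_{t\le T}c(t)$. The regret is
$$\mathcal R_\theta(T):=\mathbb E_\theta\sum_{t=1}^Tc(t)-TJ_\theta .$$
We work in expectation because $c(t)$ can have unbounded variance even under the optimal policy.

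**Assumption 1.** There is $C_0$ with the following property. For every $L$ there are a rule and a constant $C_L$ such that, for all $\theta\in\Theta$ and all $x(1)$,
$$\mathbb E_\theta\sum_{t\le L}c(t)\le C_0|x(1)|^2+C_L .$$

This assumption is necessary: if $J_\theta$ is bounded on $\Theta$, any uniform bound $\mathcal R_\theta(T)\le f(T)+C_0|x(1)|^2$ implies it. Theorem 3 gives explicit conditions for it. It is in force in Sections III–VII.

*Notation:* $|\cdot|$ is the Euclidean or operator norm, $|x|_Q^2:=x^\top Qx$, and $\langle x\rangle:=1+|x|$. We write $\|Y\|_s:=(\mathbb E|Y|^s)^{1/s}$ and $\bar f(y):=\mathbb Ef(y+w(1))$. The constants $C,c>0$ and $\gamma\in(0,1)$ may change between lines. They never depend on $T$ or $x(1)$, and in the upper bounds they are uniform over $\Theta$.

## III. Preliminaries on Scheduled Jump Linear Systems

A *decision* $\sigma=(a,(u_\ell)_\ell)$ specifies an action and an admissible input for each outcome. Let $\mathbb E_\sigma$ average over $\ell\sim p_a$ with $u=u_\ell$. Far from the origin, noise and prices are negligible. Dropping them gives the operator
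$$(\mathcal Tf)(x):=\min_\sigma\big\{|x|_Q^2+\mathbb E_\sigma[\,|u|_R^2+f(Ax+Bu)]\big\}.$$
In such minima, each $u_\ell$ is chosen to minimize its own bracket, even if $p_a(\ell)=0$. Let $V_k:=\mathcal T^k0$. We call $\theta$ *stabilizable* if $\sup_kV_k(x)\le C|x|^2$. The next two lemmas are proved in the Appendix.

**Lemma 1.** $V_k$ increases to a function $V=V_\theta$ with $V=\mathcal TV$ and $|x|_Q^2\le V(x)\le C_0|x|^2$. It is homogeneous of degree two in $x$ and continuous in $(\theta,x)$. For some $\alpha\in(0,1]$,
$$|V(x)-V(y)|\le C(|x|+|y|)^{2-\alpha}|x-y|^\alpha .\tag{1}$$

Fix any such $\alpha$. Define the gap of a decision as
$$\Gamma_\theta(x,\sigma):=|x|_Q^2+\mathbb E_\sigma[\,|u|_R^2+V(Ax+Bu)]-V(x)\ge0 .$$
Let $\mu_L(s)$ be the supremum of $\mathbb E|x(L+1)|^s$ in the noise-free system, over $|x(1)|\le1$ and over rules that use only zero-gap decisions. The *margin of stability* is
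$$\kappa(\theta):=\sup\{s:\mu_L(s)<1\text{ for some }L\},\qquad\kappa(\Theta):=\inf_{\theta\in\Theta}\kappa(\theta).$$
By Jensen's inequality, every $s\in(0,\kappa(\theta))$ belongs to this set.

Choose $\rho\in(0,1)$ with $|x|_Q^2\ge(1-\rho)C_0|x|^2$. A zero-gap decision has $\mathbb E_\sigma V(Ax+Bu)\le\rho V(x)$, and $|u|\le C|x|$ almost surely. Hence $\mu_L(s)\le C^{1+L(s-2)}\rho^L$ for $s\ge2$, and so $\kappa(\Theta)>2$.

**Lemma 2.** $J_\theta\le C$, and there is a continuous $h=h_\theta\ge0$ such that
$$J_\theta+h(x)=\min_\sigma\big\{|x|_Q^2+\pi_a+\mathbb E_\sigma[\,|u|_R^2+\bar h(Ax+Bu)]\big\},\tag{2}$$
$$|h(x)-V(x)|+|\bar h(x)-V(x)|+|\nabla\bar h(x)|\le C\langle x\rangle^{2-\alpha}.\tag{3}$$
A measurable minimizer $\sigma_\theta(x)$ in (2) satisfies
$$|u_\ell|\le C_1\langle x\rangle\ \text{ for all }\ell,\qquad\Gamma_\theta(x,\sigma_\theta(x))\le C\langle x\rangle^{2-\alpha}.\tag{4}$$

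**Lemma 3 (Safe rule).** There are a rule and a ball $\mathcal B_0$, both independent of $\theta$, with the following properties. From any state $x$, the rule reaches $\mathcal B_0$ at expected cost at most $C|x|^2$. Running it for $T$ slots has expected cost at most $C(T+|x|^2)$.

*Proof.* Take $L\ge4C_0/\lambda_{\min}(Q)$. In one *block*, run the rule of Assumption 1 for horizon $L+1$, and stop it after a number of slots uniform on $\{1,\dots,L\}$. The block has expected cost at most $C\langle x\rangle^2$, and its final state satisfies $\mathbb E|x'|^2\le|x|^2/4+C$. Repeating blocks gives the second claim. Outside a large ball, $\mathbb E|x'|^2\le|x|^2-\langle x\rangle^2/4$. Summing this until a block ends in the ball gives the first. ∎

## IV. Probing and Upper Confidence Bounds for NCS (PUCB-NCS)

Fix $s\in(2,4]$ with $s<\kappa(\Theta)$. Let
$$\nu:=\max\Big\{\frac4{4+s},\frac2{s+\alpha}\Big\},$$
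where the second term is omitted if the plant is known, that is, if $(A,B)$ is constant on $\Theta$. Set
$$N:=\lceil T^\nu\rceil,\qquad X:=T^{1/(s-2)},\qquad\beta:=\log T .$$
Then
$$T\le N^{1+s/4}\le N^2,\qquad\text{and }\ T\le N^{(s+\alpha)/2}\ \text{ if the plant is unknown.}\tag{5}$$

Let $\Theta_T\subset\Theta$ be a finite set such that each $\theta\in\Theta$ has a $\theta'\in\Theta_T$ with $|\theta'-\theta|\le(TX)^{-2}$ and $J_{\theta'}\le J_\theta+1/T$. To obtain it, split $\Theta$ into small cells and nearly minimize $J$ in each.

Write $M=(A\ B)$ and $z(t)=(x(t),u(t))$. With sums over the slots recorded before $t$, define
$$S(t):=I+\sum z(k)z(k)^\top,\qquad\hat M(t):=\sum x(k+1)z(k)^\top S(t)^{-1}.$$
Let $N_a(t)$ count the recorded uses of $a$, and let $\hat p_a(t)$ be the empirical law of their outcomes. The confidence set $\mathcal C(t)$ consists of those $\theta\in\Theta_T$ with
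$$|(M-\hat M(t))S(t)^{1/2}|\le\beta,\qquad|p_a-\hat p_a(t)|\le\beta/\sqrt{N_a(t)}\ \text{ for all }a.\tag{6}$$
A slot is *small* if $|x(t)|^2\le N$, and *large* otherwise.

**Algorithm 1 (PUCB-NCS).**

1. *Probing.* For each action $a$, repeat the following $N$ times. Reach $\mathcal B_0$ by the safe rule, and apply $u=0$ for one slot. In the next slot use $a$, apply independent standard Gaussians on the inputs that get through, and record the slot. After all probes, reach $\mathcal B_0$ again, and call that time $t_0$.
2. *Optimism.* An episode starts at $t_0$. A new one starts at the first *small* slot at which $\det S(t)$ or some $N_a(t)$ has at least doubled since the last start. At each start, select a minimizer of $J_\theta$ over $\mathcal C(t)$. With $\theta(t)$ the current selection, apply $\sigma_{\theta(t)}(x(t))$ and record the slot.
3. *Fallback.* If during step 2 we have $|x(t)|>X$, or no selection is possible, run the safe rule from then on.

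Below, $T$ exceeds a constant depending on $\Theta$ and $s$. For smaller $T$, the algorithm just runs the safe rule.

## V. Bounds on Estimation Errors

Let $\theta_\star$ be the true parameter, with components $M_\star$ and $p_{\star,a}$. Let $M(t)$ and $p_a(t)$ be the components of $\theta(t)$. For a small constant $c_0$, consider the conditions

- (E1) $c_0NI\preceq S(t_0)\preceq T^2I$;
- (E2) $\theta_\star$ satisfies (6) at time $t$ with $\beta/2$ in place of $\beta$.

Let $t_1$ be the first $t\ge t_0$ at which $t>T$, or $|x(t)|>X$, or one of these conditions fails. We write $\sum'$ for a sum over $t_0\le t<t_1$.

**Lemma 4.** (a) For $t_0\le t<t_1$ there is no fallback, and
$$J_{\theta(t)}\le J_{\theta_\star}+1/T,\qquad|\theta(t)-\theta_\star|\le\epsilon:=C\beta/\sqrt N .$$
If the slot is also small, then
$$|p_a(t)-p_{\star,a}|\le\frac{3\beta}{\sqrt{N_a(t)}},\qquad|(M(t)-M_\star)z(t)|\le3\beta|z(t)|_{S(t)^{-1}}.\tag{7}$$
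At most $C\log T$ episodes start before $t_1$.

(b) For each fixed $k$ and large $T$, $\ \mathbb P(t_1\le T,\ |x(t_1)|\le X)\le T^{-k}$.

*Proof.* (a) Under (E1), (4) gives $|S(t)|\le T^2+CTX^2$ for $t\le t_1$. Thus $\log\det S(t)\le C\log T$. Together with $N_a(t)\le N+T$, this bounds the number of episodes.

By (E2), the point of $\Theta_T$ associated with $\theta_\star$ lies in $\mathcal C(t)$. This excludes fallback and bounds $J_{\theta(t)}$. The bound on $|\theta(t)-\theta_\star|$ follows from (6), (E1) and (E2).

In a small slot of an episode that started at $\tau$, we have $N_a(t)\le2N_a(\tau)$ and $\det S(t)\le2\det S(\tau)$. Since $S(t)\succeq S(\tau)$, the latter implies $S(t)\preceq2S(\tau)$. This gives (7).

(b) On this event, (E1) or (E2) fails. Condition each probe on the history before its idle slot. The conditional mean of $zz^\top$ is block diagonal. Its first block is at least $I$, and its second is the diagonal matrix of the delivery probabilities of the inputs. The sum of these means over all probes therefore lies between $2c_0NI$ and $CNI$.

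The centered terms are martingale differences with bounded moments of every order. By Burkholder's inequality, their sum has $L^j$ norm $O(\sqrt N)$ for each $j$. Since $N\ge\sqrt T$, Markov's inequality shows that (E1) fails with probability smaller than any power of $1/T$.

For (E2) we use Theorem 2 of [17]. For each row $b$ of $M_\star$, with probability $1-\delta$ and simultaneously for all $t$, it bounds the $S(t)$-norm of the error in that row by
$$(\log\det S(t)+2\log(1/\delta))^{1/2}+|b| .$$
For $\delta=T^{-k-1}$ this is $O(\sqrt{\log T})=o(\beta)$. For the laws $p_a$, apply Hoeffding's inequality and a union bound over the at most $N+T$ values of each count. ∎

## VI. Moment Bounds on the System State

**Lemma 5.** $\mathbb E[\,|x(t)|^s\,\mathbf 1\{t_0\le t\le t_1\}]\le C$ for all $t$. Also, $\kappa$ is lower semicontinuous on $\Theta$.

*Proof.* Fix $\theta_0\in\Theta$. Choose $L$ and $\gamma$ with $\mu_L(s)<\gamma<1$ at $\theta_0$.

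A *tree* assigns a state $x_\omega$ to each string $\omega$ of at most $L$ outcomes, and a decision $\sigma_\omega$ to each string shorter than $L$. Call it a *$\delta$-tree for $\theta$* if $|x_\emptyset|\le1$ and, for all $\omega$ and $\ell$,
$$\Gamma_\theta(x_\omega,\sigma_\omega)\le\delta,\qquad|u_{\omega,\ell}|\le C_1|x_\omega|+\delta,\qquad|x_{\omega\ell}-Ax_\omega-Bu_{\omega,\ell}|\le\delta .$$
Here we enlarge $C_1$ so that minimizers in $\mathcal TV$ obey $|u_\ell|\le C_1|x|$. The *weight* of a tree is $\sum\mathbb P_\theta(\omega)|x_\omega|^s$, summed over strings of length $L$.

There is $\delta>0$ such that every $\delta$-tree, for every $\theta$ within $\delta$ of $\theta_0$, has weight at most $\gamma$. Otherwise, since these trees are bounded and $\Gamma$ is continuous, a subsequence would converge to a $0$-tree for $\theta_0$ of weight at least $\gamma$. That contradicts $\mu_L(s)<\gamma$.

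In particular $\mu_L(s)\le\gamma$ near $\theta_0$. The argument applies to any $s<\kappa(\theta_0)$, which proves semicontinuity. Finitely many such neighborhoods cover $\Theta$, so we may assume that $\theta_\star$ lies in this one.

Modify the process by applying $\sigma_{\theta_\star}$ from $t_1$ onward. This does not change $x(t)$ for $t\le t_1$. Every decision after $t_0$ is now $\sigma_{\theta'}(x)$ for some $\theta'$ within $\epsilon$ of $\theta_\star$.

Condition on the history at a time $t\ge t_0$ and on the next $L$ noise vectors. Let $y=|x(t)|$, and let $W$ be the largest norm of those vectors. The next $L$ slots form a tree, whose states and inputs we divide by $y$. Suppose $W\le\delta y$ and $y\geq 1$. The scaled tree is then bounded, and by (4) each of its decisions has gap at most $Cy^{-\alpha}$ for its own $\theta'$. By uniform continuity of $\Gamma$, it is a $\delta$-tree for $\theta_\star$ once $y$ and $T$ exceed fixed constants.

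In every case $|x(t+j)|\le C(1+y+W)$ for $j\le L$. If $W>\delta y$, or if $y$ is bounded, this is at most $C(1+W)$. Hence
$$\mathbb E[\,|x(t+L)|^s\mid\text{history at }t]\le\gamma|x(t)|^s+C .$$
Iterating from $x(t_0)\in\mathcal B_0$ proves the bound. ∎

It follows that
$$\mathbb E{\sum}'\langle x(t)\rangle^s\le CT,\qquad\mathbb E{\sum}'\langle x(t)\rangle^2\mathbf 1\{t\text{ large}\}\le CTN^{1-s/2}.\tag{8}$$

## VII. Regret Analysis of PUCB-NCS

Write $h_t:=h_{\theta(t)}$.

**Lemma 6.** $\mathcal R_{\theta_\star}(T)\le C(N+|x(1)|^2)+R_1+CR_2+R_3$, where
$$\begin{aligned}
R_1&:=\mathbb E{\sum}'\,[h_t(x(t))-h_t(x(t+1))],\\
R_2&:=\mathbb E{\sum}'\,\langle x(t)\rangle^2\,|p_{a(t)}(t)-p_{\star,a(t)}|,\\
R_3&:=\mathbb E{\sum}'\,|\bar h_t(M_\star z(t))-\bar h_t(M(t)z(t))|.
\end{aligned}$$

*Proof.* By Lemma 3, the slots before $t_0$ have expected cost at most $C(N+|x(1)|^2)$.

Next consider the slots from $t_1$ on, when $t_1\le T$. If $|x(t_1)|>X$, the safe rule takes over. Since $X^2\ge T$, its conditional expected cost is at most $C|x(t_1)|^2\le CX^{2-s}|x(t_1)|^s$. By Lemma 5 this contributes at most $CTX^{2-s}=C$. If $|x(t_1)|\le X$, the conditional expected remaining cost, including any later fallback, is at most $CTX^2$. By Lemma 4(b) this also contributes at most $C$.

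For $t_0\le t<t_1$, write (2) for $\theta(t)$ at $x(t)$. The bracket in (2) is at most $C\langle x(t)\rangle^2$. On the right side, replace $p_a(t)$ by $p_{\star,a}$, and then $M(t)$ by $M_\star$. The result is the conditional expectation of $c(t)+h_t(x(t+1))$. The two replacements produce errors whose expected sums are at most $CR_2$ and $R_3$. Now sum over $t$ and use $J_{\theta(t)}\le J_{\theta_\star}+1/T$. ∎

### A. Bounding $R_1$ and $R_2$

**Lemma 7.** $R_1\le CN\log T$ and $R_2\le CN\log^2T$.

*Proof.* The sum in $R_1$ telescopes within each episode. Since $h_t\ge0$ and episodes start in small slots, each episode contributes at most $CN$.

By (8) and (5), the large slots contribute to $R_2$ at most
$$C\epsilon TN^{1-s/2}\le C\beta N^{3/2-s/4}\le C\beta N .$$
For the small slots, use (7) and Hölder's inequality. Each count starts from $N$, and $s/(2s-4)\ge1$. Their contribution is therefore at most
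$$3\beta\,(CT)^{2/s}\Big(d\sum_{k=N}^{N+T}k^{-s/(2s-4)}\Big)^{1-2/s}\le C\beta\,T^{2/s}N^{1/2-2/s}\log T .$$
By (5), $T^{2/s}\le N^{1/2+2/s}$. ∎

### B. Bounding $R_3$

**Lemma 8.** $R_3\le CN\log^2T$.

*Proof.* If the plant is known, $R_3=0$. Otherwise let $\omega(t):=|z(t)|_{S(t)^{-1}}$.

In a small slot, (3) and (7) bound the summand by $C\beta\langle x(t)\rangle^{2-\alpha}\omega(t)$, and (E1) gives $\omega(t)\le C$. Since $\det S(t+1)=(1+\omega(t)^2)\det S(t)$, the sum of $\omega(t)^2$ over small slots is at most $C\log T$. By (8) and (5), the expected sum of $\langle x(t)\rangle^{4-2\alpha}$ over small slots is at most
$$CT\max\{1,N^{2-\alpha-s/2}\}\le CN^2 .$$
By the Cauchy–Schwarz inequality, small slots contribute at most $C\beta N\sqrt{\log T}$.

In a large slot, (1) and (3) bound the summand by
$$C\langle x(t)\rangle^{2-\alpha}+C\epsilon^\alpha\langle x(t)\rangle^2\le C\beta N^{-\alpha/2}\langle x(t)\rangle^2 .$$
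By (8) and (5), these slots contribute at most $C\beta TN^{1-(s+\alpha)/2}\le C\beta N$. ∎

## VIII. Lower Bounds for a Single Loop

### A. Tails of the Optimal Loop

Let $\theta$ be a stabilizable single loop, and let $p_{\max}:=\max_ap_a$. Write $u(t)=\ell(t)v(t)$, where $v(t)$ is the input the rule would apply on delivery. Realize $\ell(t)=\mathbf 1\{\xi(t)\le p_{a(t)}\}$ with i.i.d. uniform $\xi(t)$. Let $\mathcal F_t$ contain everything before slot $t$, together with $x(t)$, $a(t)$ and $v(t)$.

Without prices, the most reliable channel is always optimal, so every $V_k$ is quadratic. Thus $V(x)=|x|_P^2$, and we may take $\alpha=1$. The equation $V=\mathcal TV$ is the modified Riccati equation [18]:
$$P=Q+A^\top PA-p_{\max}K^\top HK,\qquad H:=R+B^\top PB,\qquad K:=-H^{-1}B^\top PA .$$
The matrix $F:=A+BK$ satisfies $F^\top PF\preceq P-Q$, so it is stable.

For a slot with any delivery probability $p$, completing the square gives
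$$\mathbb E[\,c(t)+|x(t+1)|_P^2\mid\mathcal F_t]=|x(t)|_P^2+\operatorname{tr}P+r(t),\tag{9}$$
$$r(t):=\pi_{a(t)}+(p_{\max}-p)|Kx(t)|_H^2+p|v(t)-Kx(t)|_H^2 .$$

Let $\ell^\circ(t):=\mathbf 1\{\xi(t)\le p_{\max}\}$. Let $G(k,t)$ be the product of the matrices $A+\ell^\circ(j)BK$ for $j=t-1,\dots,k$, with $G(k,k)=I$. The gap $\Gamma_\theta$ equals $r-\pi_a$. So a zero-gap decision either uses $v=Kx$ on a best channel, or has $Kx=0$ and leads to $Ax=Fx$. Consequently
$$\mu_L(s)=\max_{|x|=1}\mathbb E|G(1,L+1)x|^s .$$
This is submultiplicative in $L$, and within constant factors of $\mathbb E|G(1,L+1)|^s$. Writing $\kappa=\kappa(\theta)$, we obtain
$$\|G(k,t)\|_s\le C\gamma^{t-k}\quad\text{for each }s\in[2,\kappa).\tag{10}$$

**Lemma 9.** If $\kappa<\infty$, then $f(y):=\mathbb P(\max_t|G(1,t)|\ge y)\ge cy^{-\kappa}$ for all $y>1$.

*Proof.* By (10), $G(1,t)\to0$ almost surely. Let $D:=\max\{1,|A|,|F|\}$. When the norm first reaches $y$, it is below $Dy$. The strong Markov property then gives $f(Dyz)\le f(y)f(z)$ for $z\ge1$.

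Suppose $f(y)<(Dy)^{-\kappa}$. Since $f((Dy)^k)\le f(y)^k$, we get $\mathbb E\max_t|G(1,t)|^\kappa<\infty$. By dominated convergence, $\mu_L(\kappa)<1$ for some $L$. The same then holds for an exponent slightly above $\kappa$, a contradiction. ∎

### B. The Value of a Better Channel

For the rest of this section, suppose that
$$p_1=p_2=p_{\max}<1,\qquad\pi_1=\min_a\pi_a,\qquad x(1)=0.\tag{11}$$
Subtracting a constant from all prices leaves regret unchanged, so take $\pi_1=0$. When we perturb the reliabilities, $P,K,H,G$ and $p_{\max}$ remain those of $\theta$.

Split $r=r^+-r^-$, where $r^-(t):=\max\{p-p_{\max},0\}|Kx(t)|_H^2$. Then $r^+(t)\ge\pi_{a(t)}$. Put $\Sigma^\pm:=\sum_{t<T}\mathbb Er^\pm(t)$. It suffices to consider rules with finite expected cost, for which these are finite.

By (9), $\mathbb E|x(t+1)|_P^2\le\rho\,\mathbb E|x(t)|_P^2+\operatorname{tr}P+\mathbb Er(t)$. Hence $\mathbb E|x(T+1)|_P^2\le C+\sum_{t\le T}\rho^{T-t}\mathbb Er(t)$. Summing (9) and inserting this bound gives
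$$\mathbb E\sum_{t\le T}c(t)\ge T\operatorname{tr}P-C+(1-\rho)\Sigma^+-\Sigma^- .\tag{12}$$
Under $\theta$ we have $\Sigma^-=0$, and using $v=Kx$ on channel 1 gives $r=0$. So $J_\theta=\operatorname{tr}P$.

Let $\theta_\Delta$ be $\theta$ with $p_2$ raised by $\Delta$.

**Lemma 10.** If $\pi_2>0$ and $\kappa<\infty$, then for small $\Delta>0$,
$$J_{\theta_\Delta}\le\operatorname{tr}P-c\Delta^{\kappa/2}/\log(1/\Delta).$$

*Proof.* Apply $v=Kx$. Use channel 2 when $|Kx|_H^2\ge2\pi_2/\Delta$, and channel 1 otherwise. Then $r(t)\le-\pi_2\mathbf 1\{a(t)=2\}$. By (9), it suffices to show that, from any state, channel 2 is used within $L=\lceil C\log(1/\Delta)\rceil$ slots with probability at least $c\Delta^{\kappa/2}$.

Until that use, the state follows
$$y(t+1)=(A+\ell^\circ(t)BK)y(t)+w(t).\tag{13}$$
Let $y'$ be the same process with $w(1)$ replaced by $-w(1)$. It has the same law as $y$. For $t\ge2$, the difference $\delta(t):=y(t)-y'(t)=2G(2,t)w(1)$ satisfies
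$$\delta(t+1)=F\delta(t)-(1-\ell^\circ(t))BK\delta(t).$$
If neither copy reaches the threshold by time $L$, then stability of $F$ gives
$$\max_{t\le L}|\delta(t)|\le C(|w(1)|+\Delta^{-1/2}).\tag{14}$$

Fix a large $C'$. By Lemma 9, and by (10) for the times beyond $L$, the event $\max_{t\le L}|G(2,t)|\ge C'\Delta^{-1/2}$ has probability at least $c\Delta^{\kappa/2}$. On it, let $e$ be a top right singular vector of the maximizing matrix. Independently, with a fixed positive probability, $|w(1)|\le2$ and $|e^\top w(1)|\ge1$. Then (14) fails, so one of the two copies reaches the threshold. ∎

### C. The Cost of Finding It

**Lemma 11.** Let $\pi_2>0$ and $\kappa<\infty$. Put $\nu_0:=4/(4+\kappa)$ and $\Delta:=T^{-\nu_0/2}$. For each $\varepsilon\in(0,\nu_0/4)$ and all large $T$, every rule has
$$\max\{\mathcal R_\theta(T),\mathcal R_{\theta_\Delta}(T)\}\ge T^{\nu_0-4\varepsilon}.$$

*Proof.* Note that $T\Delta^{\kappa/2}=\Delta^{-2}=T^{\nu_0}$. Let $Z$ count the slots $t<T$ with $a(t)=2$, and suppose $\mathcal R_\theta(T)<T^{\nu_0-4\varepsilon}$. By (12), $\mathbb E_\theta Z\le CT^{\nu_0-4\varepsilon}$.

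By the chain rule, the relative entropy between the laws of the first $T-1$ observed slots under $\theta$ and $\theta_\Delta$ is at most $C\Delta^2\mathbb E_\theta Z\le CT^{-4\varepsilon}$. Markov's and Pinsker's inequalities give
$$\mathbb P_{\theta_\Delta}(Z>T^{\nu_0-2\varepsilon})\le CT^{-2\varepsilon}.\tag{15}$$

From now on we work under $\theta_\Delta$. We show that the rule collects little of the gain in Lemma 10, however it steers the state.

Let $y$ follow (13) from $y(1)=0$. Then $x(t)-y(t)=\sum_{k<t}G(k+1,t)e(k)$, where
$$e(k):=\ell(k)B(v(k)-Kx(k))+(\ell(k)-\ell^\circ(k))BKx(k).$$
We have $\mathbb E|e(k)|^2\le C\,\mathbb E[r^+(k)+r^-(k)]$, and $G(k+1,t)$ is independent of $e(k)$. By (10) and the inequalities of Minkowski and Young,
$$\sum_{t<T}\mathbb E|x(t)-y(t)|^2\le C(\Sigma^++\Sigma^-).$$
Since $r^-(t)=\Delta\mathbf 1\{a(t)=2\}|Kx(t)|_H^2$, it follows that
$$\Sigma^-\le C\Delta\sum_{t<T}\mathbb E[\mathbf 1\{a(t)=2\}|y(t)|^2]+C\Delta(\Sigma^++\Sigma^-).$$
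For small $\Delta$ we may absorb $C\Delta\Sigma^-$ on the left, leaving at most $(1-\rho)\Sigma^+/2$ from the last term. Since $\Sigma^+\ge\pi_2\mathbb EZ$, for a suitable constant $C'$ we get
$$\Sigma^--(1-\rho)\Sigma^+\le C\sum_{t<T}\mathbb E[\zeta(t)\mathbf 1\{a(t)=2,\ \zeta(t)>1\}],\qquad\zeta(t):=C'\Delta|y(t)|^2.\tag{16}$$

Take $s\in(2,\kappa)$, and put $b:=T\Delta^{s/2}\ge T^{\nu_0}$. By (10), for $t'\ge t$,
$$\mathbb E[\zeta(t')^{s/2}\mid\mathcal F_t]\le C\Delta^{s/2}+C\gamma^{t'-t}\zeta(t)^{s/2}.$$
Thus $\sum_{t<T}\mathbb E\zeta(t)^{s/2}\le Cb$. Let $Y$ count the slots $t<T$ with $\zeta(t)>1$. Then $\mathbb EY\le Cb$. Expanding $Y^2$ and conditioning on the earlier slot gives $\mathbb EY^2\le Cb\,\mathbb EY+Cb\le Cb^2$. By (15) and the Cauchy–Schwarz inequality,
$$\mathbb E\min\{Z,Y\}\le T^{\nu_0-2\varepsilon}+CbT^{-\varepsilon}\le CbT^{-\varepsilon}.$$

Hölder's inequality now bounds the right side of (16) by $CbT^{-\varepsilon(1-2/s)}$. Here $b=T^{\nu_0+\nu_0(\kappa-s)/4}$. For $s$ close enough to $\kappa$, the bound is $CT^{\nu_1}$ with $\nu_1<\nu_0$. By (12) and Lemma 10,
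$$\mathcal R_{\theta_\Delta}(T)\ge cT^{\nu_0}/\log T-CT^{\nu_1}-C\ge T^{\nu_0-4\varepsilon}.\qquad∎$$

The case of equal prices follows from the usual two-armed bandit argument.

**Lemma 12.** Let $\pi_2=0$ and $K\ne0$. For large $T$, every rule has regret at least $c\sqrt T$ at some parameter within $C/\sqrt T$ of $\theta$.

*Proof.* For $i=1,2$, let $\theta^i$ keep $p_i$ and multiply all other reliabilities by $1-\Delta$. Both have optimal cost $\operatorname{tr}P$. Let
$$W_i:=\sum_{t<T}\mathbf 1\{a(t)\ne i\}\min\{|Kx(t)|_H^2,1\}.$$
By (12), $\mathcal R_{\theta^i}(T)\ge c\Delta\,\mathbb E_{\theta^i}W_i-C$.

The fresh Gaussian noise in each state gives $\mathbb E_{\theta^1}(W_1+W_2)\ge c_1T$. By Pinsker's inequality, the two laws are within $C\Delta\sqrt T$ in total variation. Take $\Delta=c_2/\sqrt T$ so that this is at most $c_1/2$. Then $\mathbb E_{\theta^1}W_1+\mathbb E_{\theta^2}W_2\ge c_1T/2$. ∎

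## IX. Main Results

**Theorem 1 (Upper bound).** Let Assumption 1 hold, and fix $s\in(2,4]$ with $s<\kappa(\Theta)$. For all $T\ge2$ and $\theta\in\Theta$, PUCB-NCS satisfies
$$\mathcal R_\theta(T)\le CT^\nu\log^2T+C|x(1)|^2,\qquad\nu<1 .$$
Moreover:

(a) For a single loop, or for any network with a known plant, $\nu=4/(4+s)$.

(b) For any network with $\kappa(\Theta)>4$, we may take $\nu=1/2$.

(c) For a single loop with $d=1$, the choice $N=\lceil\sqrt T\rceil$ gives $\nu=1/2$ whatever the margin.

*Proof.* The bound follows from Lemmas 6–8. For a single loop $\alpha=1$, and $2/(s+1)\le4/(4+s)$. This gives (a). For (b), take $s=4$.

In (c), we may take $h_\theta=|x|_P^2$, so that $\sigma_\theta$ applies $v=K_\theta x$. The derivative of the Riccati map at $P$ is $Y\mapsto(1-p_1)A^\top YA+p_1F^\top YF$, which has spectral radius at most $\rho$. By continuity of $P$ and the implicit function theorem, $K_\theta$ is Lipschitz on $\Theta$. Lemmas 4 and 5, and the bounds in Lemma 6 for slots outside $[t_0,t_1)$, use only $\sqrt T\le N\le T$. By (9), the remaining slots contribute at most $C+C\epsilon^2T\le C\sqrt T\log^2T$. ∎

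Let $\mathcal R^*(r,T)$ be the infimum over rules of the largest regret among single loops within distance $r$ of $\theta$.

**Theorem 2 (The exponent is exact).** Let $\theta$ be a stabilizable single loop, of any dimension, that satisfies (11). Write $\kappa=\kappa(\theta)$.

(a) Suppose $\pi_2>\pi_1$ and $\kappa\le4$. For each $\varepsilon>0$, all small $r>0$ and all large $T$,
$$T^{\frac4{4+\kappa}-\varepsilon}\le\mathcal R^*(r,T)\le T^{\frac4{4+\kappa}+\varepsilon}.$$
The lower bound holds even if only $p_2$ is unknown, and it is known that $p_2\ge p_1$.

(b) Suppose $\pi_2=\pi_1$, $K\neq0$ and $\kappa>4$. For all small $r>0$ and all large $T$,
$$c\sqrt T\le\mathcal R^*(r,T)\le C\sqrt T\log^2T .$$

*Proof.* The lower bounds are Lemmas 11 and 12. By Theorem 3(a) below, Assumption 1 holds on a small closed ball around $\theta$. By semicontinuity, the margin of a small enough ball exceeds any given $s<\kappa$. Now apply Theorem 1. ∎

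For a scalar plant with $|A|>1$ and $B\ne0$, the margin is the positive root of
$$(1-p_{\max})|A|^\kappa+p_{\max}|A+BK|^\kappa=1 .$$
It is continuous in $p_{\max}$. It tends to $2$ as $p_{\max}\downarrow1-A^{-2}$, and to $\infty$ as $p_{\max}\uparrow1$. Hence every exponent in $[1/2,2/3)$ occurs. For example, take $A=2$ and two power levels with different prices. If the lower level has reliability strictly between $3/4$ and $15/16$, no rule guarantees $\tilde O(\sqrt T)$ regret.

**Theorem 3 (When learning is possible).**

(a) Assumption 1 holds on a small closed ball around any stabilizable parameter.

(b) For a single loop, it holds if there is a probability vector $\lambda$ such that the plant of each $\theta\in\Theta$ is stabilizable over one channel of reliability $\sum_a\lambda_ap_a$. In particular, for $d=1$ it holds on every compact set of stabilizable parameters.

(c) Consider a single loop with $\operatorname{rank}B=n$ throughout $\Theta$, and let $\Theta$ be invariant under permutations of $(p_1,\dots,p_d)$. With $\operatorname{sr}$ the spectral radius, put
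$$\Lambda(\theta):=\operatorname{sr}(A)^2\prod_a(1-p_a)^{1/d}.$$
Then Assumption 1 holds if and only if $\Lambda<1$ on $\Theta$. If $\Lambda(\theta)>1$, every rule has expected cost at least $c\Lambda(\theta)^T$, for $T\ge2$, at some permutation of $\theta$.

The proof is in the Appendix. For example, the plant $A=2$, $B=1$ is stabilizable over a channel of reliability $0.9$. Now add a channel of reliability $0.1$, without telling the rule which is which. Then $\Lambda=1.2$, and the worst-case regret of every rule is exponential.

## X. Conclusion and Future Work

Once the scheduler has priced decisions to learn, the margin of stability enters the exponent of the regret. The optimal worst-case exponent is $\max\{1/2,4/(4+\kappa)\}$ for a single loop, and also for general networks with known plants.

One case is not settled. For several unknown loops with $\kappa<4-2\alpha$, our upper exponent $2/(\kappa+\alpha)$ exceeds $4/(4+\kappa)$, and we do not know which is correct. Also, PUCB-NCS uses solutions of (2), so we make no claim of computational efficiency. Networks with memory and partial state observation remain open.

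## Appendix

**Proof of Lemma 1.** $V_k$ is the optimal $k$-slot cost without noise or prices. It is homogeneous of degree two and increases with $k$.

Run the rule of Assumption 1 on a simulated noisy state, and feed its inputs to the noise-free plant. The two states differ by a fixed linear function of the noise. Thus
$$V_k(\lambda x)^{1/2}\le(C_0\lambda^2|x|^2+C_k)^{1/2}+C_k' .$$
Letting $\lambda\to\infty$ gives $V_k(x)\le C_0|x|^2$. The rest of the proof uses only this bound. Comparison with $u=0$ shows that minimizers satisfy $|u_\ell|\le C|x|$, so each $V_k$ is continuous in $(\theta,x)$.

For $\mu\in[0,1]$,
$$\mathcal T(\mu V_j)\ge\mu V_{j+1}+(1-\mu)|x|_Q^2\ge(1-\rho(1-\mu))V_{j+1}.$$
By induction, $V_k\ge(1-\rho^k)V_{k+j}$ for all $j$. Hence $0\le V-V_k\le C_0\rho^k|x|^2$. This gives continuity and $V=\mathcal TV$.

Using at $y$ the decision that is optimal at $x$ shows inductively that $|V_k(x)-V_k(y)|\le D^k(|x|+|y|)|x-y|$ for a constant $D>1$. For $|x|+|y|=1$, therefore,
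$$|V(x)-V(y)|\le C\rho^k+D^k|x-y| .$$
Optimizing over $k$ gives (1) with $\alpha=\log(1/\rho)/\log(D/\rho)$. ∎

**Proof of Lemma 2.** Let $\sigma^\circ$ be a measurable minimizer in $\mathcal TV$, and let $x^+$ denote the next state. By (1), $|\bar V(y)-V(y)|\le C\langle y\rangle^{2-\alpha}$. So in the noisy system, $\sigma^\circ$ gives
$$\mathbb EV(x^+)\le\gamma V(x)+C.\tag{17}$$
Hence there is a ball $\mathcal B$ such that the first $\tau\ge2$ with $x(\tau)\in\mathcal B$ satisfies $\mathbb E\sum_{t<\tau}\langle x(t)\rangle^2\le C\langle x(1)\rangle^2$.

We use the following fact twice. Since $\nabla\bar f(y)=\mathbb E[f(y+w)w]$, nonnegative functions with a common quadratic bound have locally equi-Lipschitz smoothings. Along a subsequence these converge locally uniformly. The minimizing inputs are locally bounded, so the limit passes through the minimum in (2).

*Discounted problem.* For a discount $\lambda\in[1/2,1)$, value iteration from $0$ increases to a function $v_\lambda$. By (17), $|x|_Q^2\le v_\lambda(x)\le C|x|^2+C/(1-\lambda)$. By the fact above, $v_\lambda$ is continuous and solves the discounted Bellman equation.

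Let $x_0$ minimize $v_\lambda$. Put $h_\lambda:=v_\lambda-v_\lambda(x_0)\ge0$ and $J_\lambda:=(1-\lambda)v_\lambda(x_0)\le C$. Then $(J_\lambda,h_\lambda)$ satisfies (2) with $\lambda\bar h_\lambda$ in the bracket.

At $x_0$ the left side is at most $C$, and some outcome has probability at least $2^{-m}$. So there is $y$ with $|y|\le C$ and $\bar h_\lambda(y)\le C$. It follows that $\int_{\mathcal B}h_\lambda\le C$.

Under $\sigma^\circ$ we have $h_\lambda(x)\le C\langle x\rangle^2+\mathbb Eh_\lambda(x^+)$. Iterate this up to $\tau$. The remainder $\mathbb E[h_\lambda(x(t))\mathbf 1\{\tau>t\}]$ tends to zero because it is summable. Transition densities are at most $1$, so $\mathbb Eh_\lambda(x(\tau))\le\mathbb E\tau\int_{\mathcal B}h_\lambda$. Thus $h_\lambda(x)\le C\langle x\rangle^2$, uniformly in $\lambda$.

*Limit.* Let $\lambda\uparrow1$ along a subsequence on which $J_\lambda$ and $\bar h_\lambda$ converge. By the Bellman equation, $h_\lambda$ converges too. Dominated convergence gives a solution $(J,h)$ of (2) with $0\le h\le C\langle x\rangle^2$. Comparison with $u=0$ gives the first bound in (4).

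By (2), $\sigma_\theta$ has average cost at most $J$, while any rule has $T$-slot cost at least $TJ-\mathbb Eh(x(T+1))$. If its average cost is finite, the last term is bounded along a subsequence. Hence $J=J_\theta$.

*Comparison with $V$.* Let $g:=h-V$. Comparing (2) with $V=\mathcal TV$ gives
$$g(x)\le\mathbb Eg(x^+)+C\langle x\rangle^{2-\alpha}\ \text{ under }\sigma^\circ,\qquad g(x)\ge\mathbb Eg(x^+)-C\langle x\rangle^{2-\alpha}\ \text{ under }\sigma_\theta .$$
Under both policies, $\mathbb E\langle x(t)\rangle^2\le C(1+\gamma^t|x(1)|^2)$. For $\sigma^\circ$ this follows from (17). For $\sigma_\theta$ it follows from $\mathbb Eh(x^+)\le h(x)+J-|x|_Q^2$ and $|x|_Q^2-J\le h(x)\le C\langle x\rangle^2$.

Iterate the two inequalities for $\lceil C\log(2+|x|)\rceil$ slots. Jensen's inequality and $|g|\le C\langle x\rangle^2$ then give $|g(x)|\le C\langle x\rangle^{2-\alpha}$. Together with (1) and $\nabla\bar h(y)=\mathbb E[(h(y+w)-V(y))w]$, this proves (3). Substituting (3) in (2) gives the second bound in (4). ∎

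**Proof of Theorem 3.** (a) By (1), the drift bound (17) for the feedback $\sigma^\circ$ and the function $V$ of the center persists, with a larger $\gamma<1$, at nearby parameters. Summing it gives Assumption 1.

*Sufficiency in (b) and (c).* Draw channels i.i.d. from $\lambda$ in (b), and use them in round robin in (c). In both cases the $\ell(t)$ are independent. Define the quality of the network as $\chi(p):=\sum_a\lambda_ap_a$ in (b), and $\chi(p):=1-\prod_a(1-p_a)^{1/d}$ in (c).

Each $\theta_j\in\Theta$ has a gain $K_j$ and a level $\chi_j$, strictly below its own quality, with the following property. Whenever $\chi(p)\ge\chi_j$, the products $G_j(k,t)$ of the matrices $A_j+\ell(\cdot)B_jK_j$ satisfy
$$\|G_j(k,t)\|_2\le C_j\gamma_j^{t-k},\qquad\gamma_j<1.\tag{18}$$
In (b), take the Riccati gain. The inequality $(1-\chi)A^\top PA+\chi F^\top PF\prec P$ holds at $\chi=1$ and near the quality of $\theta_j$, and hence in between. In (c), take $B_jK_j=-A_j$. The product is then $A_j^{t-k}$ if all packets are lost, and zero otherwise.

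Let $\delta_j:=(1-\gamma_j)/(2C_j)$. Cover $\Theta$ by finitely many sets of the form
$$\{\chi(p)>\chi_j,\ \ |A-A_j|+|(B-B_j)K_j|<\delta_j\},$$
and number them by increasing $\chi_j$.

Put $b:=\langle x(1)\rangle^{1/2}$. The rule starts with model 1, and applies $v=K_jx$ while model $j$ is in use. It moves to the next model when
$$|x(t+1)-(A_j+\ell(t)B_jK_j)x(t)|>\delta_j|x(t)|+b .$$
After the last model it applies zero input.

Let the true parameter lie in set $j^*$. Because of the ordering, (18) holds under the true network for every $j\le j^*$. Let $Y_j^2$ be the expected sum of $|x(t)|^2$ over the slots $t\le L$ in which model $j$ is in use. Let $E_j^2$ be the same quantity for the first such slot only. Then $E_1=|x(1)|$ and $E_j\le C(Y_{j-1}+\sqrt L)$.

Unroll the dynamics of model $j$ from its adoption. Each product $G_j(k,t)$ is independent of the history before slot $k$. So the inequalities of Minkowski and Young give
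$$Y_j\le\frac{C_j}{1-\gamma_j}\big(E_j+\delta_jY_j+b\sqrt L\big).$$
By induction, $Y_j\le C(|x(1)|+b\sqrt L)$ for $j\le j^*$, with $C$ independent of $L$.

Model $j^*$ is abandoned only if some $|w(t)|$ exceeds $b$, which has probability at most $nL/b^2$. The gains are bounded, so this event contributes at most $C_L\langle x(1)\rangle$ to the expected cost. The total is at most $C|x(1)|^2+C_L\langle x(1)\rangle\le(C+1)|x(1)|^2+C_L'$. This is Assumption 1.

*Necessity in (c).* Fix the noise and the rule's randomization. Along the path on which all packets are lost, the actions form a fixed sequence. The first $t$ packets are lost with probability $\prod_{k\le t}(1-p_{a(k)})$.

By the arithmetic–geometric mean inequality, the average of this probability over the $d$ cyclic shifts of $p$ is at least $q^t$, where $q:=\prod_a(1-p_a)^{1/d}$. No input is applied on this path. So the average of $\mathbb E|x(t+1)|^2$ over the shifts is at least
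$$q^t\big(|A^tx(1)|^2+|A^{t-1}|^2\big).$$
The second term gives the exponential bound.

If $\Lambda(\theta)\ge1$, sum the first term over $t<L$, and average over initial states of norm $y$ on the coordinate axes. For some shift and some such state, the $L$-slot cost is at least $cLy^2$. Taking $L>C_0/c$ and then $y\to\infty$ contradicts Assumption 1. ∎

## References

[1] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *COLT*, 2011.

[2] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[3] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[4] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[5] R. Singh and P. R. Kumar, "Learning in networked control systems," arXiv:2003.09596, 2020.

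[6] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, and S. Oymak, "Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds," arXiv:2111.07018, 2021.

[7] K. Gatsis and G. J. Pappas, "Statistical learning for analysis of networked control systems over unknown channels," *Automatica*, 2021.

[8] Z. Zhang, L. Xu, Y. Mo, and X. Wang, "Learning control for LQR with unknown packet loss rate using finite channel samples," arXiv:2501.02899, 2025.

[9] W. Liu, A. S. Leong, and D. E. Quevedo, "Thompson sampling for networked control over unknown channels," *Automatica*, 2024.

[10] K. Gatsis, A. Ribeiro, and G. J. Pappas, "Optimal power management in wireless control systems," *IEEE Transactions on Automatic Control*, 2014.

[11] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Mathematica*, 1973.

[12] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, 2013.

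[13] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *Journal of Machine Learning Research*, 2010.

[14] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[15] M. Schäl, "Average optimality in dynamic programming with general state space," *Mathematics of Operations Research*, 1993.

[16] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Transactions on Automatic Control*, 1986.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[18] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proceedings of the IEEE*, 2007.
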